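# Binary phylogenetic networks with at most two trees per quartet profile: planarity, characterization and reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quartet profile of a phylogenetic network on four taxa is the set of quartet trees that the network displays on them. In a level-1 network no profile contains all three quartet trees. We ask what this property alone says about a binary semi-directed network of arbitrary level. We prove that it holds if and only if some outer-labeled planar network, with no more reticulations, displays the same trees with the same probabilities. We then characterize the systems of profiles that arise, by a vertex elimination property of an associated graph. This gives a polynomial-time algorithm that decides whether a complete system of profiles, each with at most two trees, comes from a network, and constructs a planar one if so. Finally, we show that $n(n-3)/2$ profiles determine all others for such a network on $n\ge5$ taxa, and that this number is optimal in the worst case.

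## 1 Introduction

When lineages hybridize or exchange genetic material, different parts of a genome follow different trees. A phylogenetic network describes such a history by one graph, which *displays* each of these trees. Many inference methods examine four taxa at a time. The set of quartet trees displayed on four taxa is their *quartet profile*, and we call a profile *full* if it contains all three quartet trees. All networks in this article are binary. Formal definitions are given in Section 2.

Quartets are well understood for level-1 networks, whose cycles are disjoint. The profiles determine such a network up to features of its short cycles [2], and it can be computed from them in quadratic time [8]; see [11] for the undirected case. Frohn, Holtgrefe, van Iersel, Jones and Kelk [7] recently developed inference rules for profiles and showed that at most $2n-7$ profiles of a level-1 network on $n$ taxa generate all others. They name two obstacles at higher levels. A network need not be *outer-labeled planar*, that is, drawable without crossings with its leaves on the outside, and it may have full profiles.

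Less is known beyond level 1. Rhodes, Baños, Xu and Ané [17] showed that outer-labeled planar networks have no full profiles, and that their quartets identify the circular order around each blob. Holtgrefe et al. [9] noted that the displayed splits of these networks are circular. They also determined what quartets can distinguish when the network is in addition galled and of level 2. These results take planarity as a hypothesis. Several notions of planarity have been characterized in terms of the graph itself [13, 14, 15], but the graph is what one is trying to infer.

In this article we ask: *which networks have no full profile, and which systems of profiles do they produce?* Such a network need not be planar, since a non-planar part inserted into a cut-edge does not affect the displayed trees. (A commented-out note in the arXiv source of [7] wonders whether non-planarity forces a full profile.) Our first result is that, as far as displayed trees can tell, the two obstacles are nevertheless the same.

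1. A network has no full profile if and only if an outer-labeled planar network with no more reticulations has the same distribution of displayed trees (Theorem 3.4).
2. A circular split system is the set of displayed splits of a network if and only if an associated graph is *peelable* (Theorem 4.5). Consequently, complete systems without full profiles can be recognized and realized in polynomial time, with no bound on the level (Theorem 4.7).
3. For networks without full profiles, the worst-case number of profiles needed to determine all others is exactly $n(n-3)/2$ (Theorem 5.1).

Table 1 compares the last two results with the known cases.

| class | time to construct a network with the given profiles | profiles that determine all others |
|---|---|---|
| trees | $O(n^2)$, as for level 1 | $n-3$ [19] |
| level 1 | $O(n^2)$ [8] | at most $2n-7$ [7] |
| no full profile, any level | $O(n^6)$ | at most $n(n-3)/2$, and this is attained |

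*Table 1. Quartet profiles for three classes of networks on $n\geq5$ taxa. The last row is proved here.*

For split systems, the absence of full profiles is the *weak compatibility* of Bandelt and Dress [1], which in general is strictly weaker than circularity. Our first result is in the spirit of the two paths theorem [18, 20] and its version for acyclic digraphs [21], where a missing pair of disjoint paths is explained by a planar drawing. We do not use those theorems. Our tools are Menger's theorem, the path-switching argument of [10, 12], and a two-row case of Whitney's reduction of totally nonnegative matrices [22].

Section 2 contains the preliminaries. Section 3 proves the planarity theorem, and Section 4 gives the characterization and the algorithm. Section 5 counts the profiles needed, and Section 6 is a discussion.

## 2 Preliminaries

### 2.1 Phylogenetic networks

Throughout, $X$ is a set of $n\ge3$ taxa.

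**Definition 2.1 (Network).** A *rooted network* on $X$ is a directed acyclic multigraph whose vertices have the following (in-degree, out-degree) pairs: one *root* $(0,2)$, the *leaves* $(1,0)$, which are the elements of $X$, *tree vertices* $(1,2)$, and *reticulations* $(2,1)$. Only the root may lie on all root-to-leaf paths. The two edges entering a reticulation carry positive *inheritance probabilities* with sum one. Undirecting all other edges and suppressing the root gives a *semi-directed network*.

The notions below agree for a rooted network and its semi-directed version. We therefore say *network* for either, and use rooted ones in proofs.

Keep one incoming edge at each reticulation, take the smallest subtree connecting $X$, forget the directions and suppress vertices of degree two. The resulting unrooted binary tree is a *displayed tree*. Selecting the edges independently, according to the inheritance probabilities, gives a random displayed tree. Two networks are *equivalent* if their random displayed trees have the same distribution. Trees have no edge lengths here.

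A *split* $A|B$ is a bipartition of $X$ into nonempty sets, and it is *trivial* if one side is a singleton. It *induces* the quartets $aa'|bb'$ with distinct $a,a'\in A$ and distinct $b,b'\in B$. Each edge of a tree defines a split. We write $\Sigma(N)$ for the set of all splits of displayed trees of $N$. The *quartet profile* of $N$ on four leaves is the set of quartets on them induced by $\Sigma(N)$, and $\mathcal Q(N)$ is the system of all $\binom n4$ profiles.

### 2.2 Circular orders

Let $\pi$ be a circular order of $X$. A split is *congruent* with $\pi$ if its sides are intervals of $\pi$. A tree or a set of splits is congruent with $\pi$ if all its splits are. If $a,b,c,d$ occur in this order, the quartet $ac|bd$ is *crossing*.

**Observation 2.2.** *A congruent split induces no crossing quartet. Any other split induces a crossing quartet containing any prescribed leaf $d$.*

For the second statement, read $\pi$ starting from $d$. The side not containing $d$ has two leaves with a leaf of the other side between them.

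The displayed trees of an outer-labeled planar network are congruent with the order of the leaves in a drawing [9, Proposition 2.9]. We build such networks as follows.

**Definition 2.3 (Fork-join network).** Consider a network with a circular order of its leaves.

- A *fork* at a leaf gives it two new leaves as children. They take its place in the order.
- A *join* of two consecutive leaves identifies them to a reticulation, with any inheritance probabilities, and gives it a new leaf as child. This leaf takes their place in the order. At least three leaves must remain.

A *fork-join network for $\pi$* is obtained from a three-leaf tree by forks and joins that end with the order $\pi$.

Both operations preserve outer-labeled planarity, and neither creates a second vertex lying on all root-to-leaf paths. A fork-join network with $t-2$ forks and $n$ leaves has $t-n+1$ reticulations.

A *bridge* from a leaf $x$ to a consecutive leaf $x'$ is a fork at $x'$ followed by a join of $x$ with the new leaf next to it. This creates a reticulated cherry, so networks made by forks and bridges are *orchard* in the sense of [5].

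### 2.3 Lineages and disjoint paths

It is convenient to follow ancestry backwards in time, and to absorb each reticulation into the vertex below it.

**Definition 2.4 (Lineage graph).** A *lineage graph* on $X$ is a directed acyclic multigraph with a unique sink, the *root*. Its sources, the *leaves*, are the elements of $X$. All other vertices are called *nodes* and have in-degree two. The edges leaving a non-root vertex carry positive probabilities with sum one.

We write $v\le w$ if there is a directed path from $v$ to $w$. The words *lowest* and *minimal* refer to this order. A *choice* selects one outgoing edge at each non-root vertex. The *lineage* of a leaf is its path to the root along selected edges. The union of the lineages is a tree, and it yields a binary displayed tree as before. Independent random selections define a random displayed tree, and hence equivalence.

A network with $r$ reticulations is equivalent to a lineage graph with $n+r-1$ nodes, namely the root and the tree vertices. To construct it, follow each edge leaving such a vertex $w$ down through reticulations to the first non-reticulation $v$. Create an edge $v\to w$ whose probability is the product of the inheritance probabilities passed. Different vertices $v$ use disjoint sets of reticulations, so their selections are independent.

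For vertex sets $Y$ and $H$, a *$Y$–$H$ path* is a directed path that starts in $Y$ and has its last vertex, but no other, in $H$. A subset of $H$ is *linked* if it is the set of last vertices of a family of vertex-disjoint $Y$–$H$ paths. We use Menger's theorem and the fact that the linked sets form a matroid [16], in the following form.

**Lemma 2.5.**

(a) *If no vertex lies on all $Y$–$H$ paths, then there is a linked pair.*

(b) *If $\{p\}$ and $\{q,q'\}$ are linked and $p\notin\{q,q'\}$, then $\{p,q\}$ or $\{p,q'\}$ is linked.*

## 3 Circular orders and planar networks

We first obtain a circular order from the condition on four leaves. We then construct a planar network with that order.

### 3.1 From four leaves to a circular order

**Lemma 3.1.** *If a network $N$ has no full profile, then $\Sigma(N)$ is congruent with some circular order.*

*Proof.* Pass to the lineage graph and consider two choices that differ at only one vertex $v$. Let $S$ be the set of leaves whose lineages contain $v$. If the two displayed trees differ, they arise by attaching the same rooted tree on $S$ to two edges of the same tree on $X\setminus S$.

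Move the attachment one edge at a time along the path between these two edges. Each step is a nearest neighbor interchange. Each split of an intermediate tree belongs to one of the two displayed trees: an edge already passed has $S$ on the same side as in the final tree, and every other edge has it on the same side as in the initial tree.

Any two choices are connected by changes at single vertices. Hence there is a sequence $T_1,\dots,T_m$ of binary trees, containing every displayed tree, in which all splits lie in $\Sigma(N)$ and successive trees differ by one interchange. Let $\Sigma_i$ be the set of splits of $T_1,\dots,T_i$. We show by induction that $\Sigma_i$ is congruent with some order. For $i=1$, take a planar drawing of $T_1$.

Suppose that $\Sigma_i$ is congruent with $\pi$. The tree $T_{i+1}$ has one split not in $T_i$. Say it replaces $A\cup B\,|\,C\cup D$ by $A\cup C\,|\,B\cup D$, where $A,B,C,D$ are the leaf sets of the four subtrees around an edge. These four sets and $A\cup B$ are intervals. If $A\cup C$ is an interval we are done, so assume that the order is $A,B,C,D$.

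**Case 1:** *every split of $\Sigma_i$ has a side contained in $A\cup B$ or in $C\cup D$.* Reverse the interval $A\cup B$. All these splits remain congruent, and $A\cup C$ becomes an interval.

**Case 2:** *some split of $\Sigma_i$ has no such side.* This split cuts the circle once strictly inside $A\cup B$ and once strictly inside $C\cup D$. Let $a,c$ be the first leaves of $A,C$, and let $b,d$ be the last leaves of $B,D$. The split induces $ad|bc$, while $T_i$ has $ab|cd$ and $T_{i+1}$ has $ac|bd$. This is a full profile, a contradiction. ∎

The lemma fails for arbitrary sets of trees. On $\{a,b,c,d,e\}$, the tree with cherries $ab,cd$ and the tree with cherries $bc,da$ have no common circular order.

It also fails for non-binary networks. Give a root the five children $e,u_{ab},u_{bc},u_{cd},u_{da}$, and place each of $a,b,c,d$ below a reticulation whose parents are the two vertices bearing its name. The nontrivial displayed splits are those of the same four cherries, and no profile is full.

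### 3.2 Routing two lineages

The next lemma supplies the planar pieces of our construction. When forks and joins have been applied below a former leaf $v$, we say that a lineage *reaches* $v$ if it uses the former pendant edge of $v$.

**Lemma 3.2.** *Let $v_1,\dots,v_s$ be consecutive leaves of a network with at least two other leaves. Let $A,B$ be probability vectors of length $s$ with $A_iB_j-A_jB_i>0$ for all $i<j$. By forks and joins one can replace $v_1,\dots,v_s$ by two leaves $a,b$, in this order, such that:*

(i) *the lineages of $a$ and $b$ reach $v_i$ with probabilities $A_i$ and $B_i$, respectively;*

(ii) *for $i<j$, they reach $(v_i,v_j)$ with probability $A_iB_j-A_jB_i$, and never reach $(v_j,v_i)$;*

(iii) *the number of forks is the number of indices $i$ with $A_iB_i>0$.*

*Proof.* We use induction on $s$. For $s=1$, fork $v_1$.

Let $s\ge2$. The hypothesis gives $A_i>0$ for $i<s$ and $B_j>0$ for $j>1$. Put $\lambda=B_1/A_1$. Then $B_j-\lambda A_j>0$ for $j>1$, and summing gives $\lambda<1$. Define
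$$B'_j=\frac{B_j-\lambda A_j}{1-\lambda}\qquad(j>1).$$

If $A_1=1$, then $s=2$, and we put $a''=v_1$ and $b'=v_2$. Otherwise define $A'_j=A_j/(1-A_1)$ for $j>1$. Then
$$(1-A_1)(1-\lambda)(A'_iB'_j-A'_jB'_i)=A_iB_j-A_jB_i\qquad(1<i<j).\tag{1}$$
Apply the induction hypothesis to $A',B'$ to replace $v_2,\dots,v_s$ by $a',b'$. Join $v_1$ and $a'$ into a leaf $a''$, with inheritance probability $A_1$ for $v_1$.

In both cases, if $\lambda>0$, add a bridge from $b'$ to $a''$ that is taken with probability $\lambda$. Call the two resulting leaves $a,b$.

The lineage of $a$ has distribution $A$, and that of $b$ has distribution $\lambda A+(1-\lambda)B'=B$, where $B'_1=0$. The two lineages can reach different leaves only if $b$ does not take the bridge. They then cannot arrive in reverse order. For $j>1$ they reach $(v_1,v_j)$ with probability
$$(1-\lambda)A_1B'_j=A_1B_j-A_jB_1,$$
and the other cases of (ii) follow from (1). Finally, the bridge is present exactly when $A_1B_1>0$. For $j>1$ we have $A'_jB'_j>0$ exactly when $A_jB_j>0$, and if $A_1=1$ then $A_2B_2=0$. This proves (iii). ∎

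### 3.3 Constructing the planar network

We remove the part of a lineage graph that only two leaves can visit. The main work is to show that what remains is again congruent with a circular order, although it may have more leaves.

**Proposition 3.3.** *Let $D$ be a lineage graph with $t$ nodes whose displayed trees are all congruent with $\pi$. Then $D$ is equivalent to a fork-join network for $\pi$ with at most $t-2$ forks.*

*Proof.* We use induction on $t$, for all leaf sets simultaneously. Note that $t\ge n-1$. For $n=3$ the three-leaf tree works, so let $n\ge4$.

Call a node $u$ *redundant* if both its incoming edges come from the same vertex $v$. Such a node can be removed without changing the random displayed tree. If $u$ is the root, delete it. Otherwise replace each edge $u\to w$ by an edge $v\to w$, multiplying its probability by the probability of moving from $v$ to $u$, and delete $u$. By induction we may assume that no node is redundant.

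A minimal node then has two distinct leaves $a,b$ as its in-neighbors. They form a cherry in some displayed tree, so they are consecutive in $\pi$. Put $Y=X\setminus\{a,b\}$, and let $y$ be the lowest vertex that lies on all paths from $Y$ to the root.

**Step 1: simplifying the top.** Let $F$ be the set of nodes $v$ with $v\not\le y$, and suppose that $F\neq\emptyset$. No edge leaves $F$. Let $e_1,\dots,e_k$ be the edges entering $F$ from outside whose tail is not $y$. None of their tails is reachable from $Y$, since that would give a path from $Y$ to the root avoiding $y$.

Thus in every choice the lineages enter $F$ in at most three groups: one through $y$, and at most two others, which contain $a$ or $b$. The order in which at most three rooted subtrees are merged does not affect the unrooted tree.

We can therefore replace $F$ by $k$ new nodes. The first $k-1$ merge $e_1,\dots,e_k$ one at a time. The last is the root, and it merges the result with a single edge leaving $y$. If $k=0$, we delete $F$ and make $y$ the root.

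This does not increase the number of nodes. Indeed, $2|F|$ edges have their head in $F$. At least $|F|-1$ of them have their tail in $F$, and at least one has tail $y$, so $k\le|F|$. If the replacement lowers the number of nodes or creates a redundant node, we are done by induction. Otherwise $y$ keeps its defining property, and
$$\text{every non-root node reachable from }Y\text{ is }\le y.\tag{2}$$
This also holds when $F=\emptyset$. Moreover, some node is still unreachable from $Y$: either the minimal node chosen above survives, or it was in $F$ and $k\ge2$.

**Step 2: removing the bottom.** Let $W$ be the set of vertices not reachable from $Y$. It consists of $a$, $b$ and $t_0\ge1$ nodes. Let $E$ be the set of vertices of $W$ that have an edge leaving $W$. Delete $W\setminus E$ and all edges inside $W$, and normalize the probabilities of the edges leaving each vertex of $E$. The result is a lineage graph $D'$ on $Y\cup E$ with $t-t_0$ nodes, all reachable from $Y$.

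The *exit* of $a$ or $b$ is the last vertex of its lineage in $W$. At a vertex of $E$, we may decide whether to leave $W$ independently of which edge would be used to leave. Hence the pair of exits is independent of the random choice in $D'$.

If the exits are $v\ne w$, the tree of $D$ is the tree of $D'$ restricted to $Y\cup\{v,w\}$, with $v,w$ renamed $a,b$. If both exits are $v$, it is the restriction to $Y\cup\{v\}$, with $v$ replaced by the cherry $ab$.

Let $A_v$ and $B_v$ be the probabilities that $a$ and $b$ exit at $v$. Let $J(v,w)$ be the probability that $a$ exits at $v$ and $b$ at $w$. For $v\ne w$,
$$J(v,w)-J(w,v)=A_vB_w-A_wB_v.\tag{3}$$
To see this, weight a path in $W$ by the product of its edge probabilities and the probability of leaving $W$ at its last vertex. Then $A_vB_w$ is the total weight of pairs of paths from $a$ to $v$ and from $b$ to $w$. The disjoint pairs contribute $J(v,w)$. Exchanging tails at the first common vertex matches the intersecting pairs with those counted by $A_wB_v$, and preserves weights.

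From now on, linked sets are taken with respect to $Y$ in $D'$.

**Claim 1:** *Fix a choice in $D'$, let $H$ be the union of the lineages of at least two leaves in $E$, and let $p$ be a minimal node of $H$. Then $p$ lies on exactly one of these lineages, $\{p\}$ is linked, and $H$ contains a linked pair.*

There is a path from $Y$ to $p$, and by minimality it meets $H$ only in $p$. So $\{p\}$ is linked, and one of the two edges entering $p$ has its tail outside $H$. The other edge belongs to $H$, and by minimality its tail is a leaf. Thus $p$ lies on exactly one of the lineages. In particular it is not the root, so $p\le y$ by (2).

Suppose that a vertex $z$ lies on all $Y$–$H$ paths. Since $H$ contains the root, $z$ lies on all paths from $Y$ to the root. Hence $y\le z\le p\le y$, and so $z=p=y$. Every $Y$–$H$ path now ends with the unique edge entering $p$ from outside $H$. The tail of that edge contradicts the choice of $y$. Lemma 2.5(a) gives a linked pair, which proves the claim.

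Given a linked pair $\{q,q'\}$ in $H$, we can select the edges of its two paths while keeping those of $H$. This gives a choice in which two distinct leaves of $Y$ have lineages that join $H$ at $q$ and $q'$, along disjoint paths. We say that this choice *realizes* the pair.

**Claim 2:** *For distinct $v,w\in E$, exactly one of $J(v,w)$ and $J(w,v)$ is positive.*

Suppose that both vanish. Then $D$ has no two disjoint paths from $\{a,b\}$ to $\{v,w\}$. By Menger's theorem some vertex $z$ meets all such paths, and we may assume $z\ne v$. Take a minimal vertex $u\ne z$ with the property that all paths from leaves to $u$ contain $z$. One exists, since $v$ has this property. Then $u$ is a node, and by minimality both its incoming edges come from $z$. So $u$ is redundant, a contradiction.

Suppose that both are positive. Apply Claim 1 to the lineages of $v,w$ in any choice, and say that $p$ is on the lineage of $v$. By Lemma 2.5(b), $p$ belongs to a linked pair. Realize this pair, with $d\in Y$ joining $H$ at $p$ and $d'\in Y$ joining elsewhere. The lineages of $v$ and $d$ contain $p$. That of $w$ does not, and by minimality of $p$ neither does that of $d'$. So $D'$ displays $vd|wd'$.

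It follows that $D$ displays both $ad|bd'$ and $bd|ad'$. It also displays $ab|dd'$. One of these three quartets is crossing, a contradiction. This proves the claim.

By Claim 2 and (3), the ratios $B_v/A_v\in[0,\infty]$ are distinct. List $E$ as $v_1,\dots,v_s$ by increasing ratio. Writing $A_i,B_i$ for $A_{v_i},B_{v_i}$, we obtain
$$J(v_i,v_j)=A_iB_j-A_jB_i>0,\qquad J(v_j,v_i)=0\qquad(i<j).\tag{4}$$
Let $\pi'$ arise from $\pi$ by replacing $a,b$ with $v_1,\dots,v_s$. By (4) and the description of the trees of $D$ in Step 2,
$$\text{no tree of }D'\text{ has a crossing quartet with at most two leaves in }E.\tag{5}$$

**Claim 3:** *Every displayed tree of $D'$ is congruent with $\pi'$.*

Suppose not. By Observation 2.2 and (5), some choice gives a quartet $uw|vd_0$, where $d_0\in Y$ and $u,v,w$ occur in this order in the list $v_1,\dots,v_s$. Let $H$ be the union of the lineages of $u,v,w$, and let $m$ be their lowest common vertex.

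If a leaf $d\in Y$ joins $H$ at $q$, the quartet on $\{u,v,w,d\}$ depends only on $q$. Call $q$ *bad* if this quartet is $uw|vd$. We first show:
$$\text{if }\{q,q'\}\text{ is linked and }q\text{ is bad, then }q>m\text{ and }q'>m.\tag{6}$$

Realize the pair with leaves $d,d'$, and consider the edge of the quartet tree $uw|vd$ to which $d'$ attaches. If it is the pendant edge of $v$, we obtain $vd'|ud$ and $vd'|wd$. If it is the central edge or the pendant edge of $u$ or $w$, we obtain $vd|ud'$ and $vd|wd'$. In each of these cases the tree has $ve|ue'$ and $ve|we'$, where $\{e,e'\}=\{d,d'\}$. The first is crossing if the order is $u,v,w,e',e$, and the second if it is $u,v,w,e,e'$. Both possibilities contradict (5).

So $d'$ attaches to the pendant edge of $d$. The path between $d$ and $d'$ is therefore disjoint from the subtree connecting $u,v,w$. This path contains $q$ and $q'$, and the subtree contains all of $H$ up to and including $m$. This proves (6).

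Now let $q$ be the bad vertex at which $d_0$ joins $H$. By Claim 1 and Lemma 2.5(b), it belongs to a linked pair $\{q,q'\}$. By (6) both vertices are above $m$. They therefore give the same quartet, so both are bad.

The node $p$ of Claim 1 lies on only one of the three lineages, so it is not above $m$. But $\{p,q\}$ or $\{p,q'\}$ is linked by Lemma 2.5(b). This contradicts (6) and proves the claim.

**Step 3: rebuilding the bottom.** By Claim 3 and induction, $D'$ is equivalent to a fork-join network for $\pi'$ with at most $t-t_0-2$ forks. Apply Lemma 3.2 to its leaves $v_1,\dots,v_s$. This adds at most $t_0$ forks, because $A_iB_i>0$ implies that $v_i$ is a node of $D$.

By (4), the lineages of $a,b$ reach each pair of distinct leaves $(v_i,v_j)$ with probability $J(v_i,v_j)$. Since the marginal distributions agree, the same holds for $i=j$. The new reticulations are independent of the old ones. By Step 2, the resulting fork-join network for $\pi$ is equivalent to $D$. ∎

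**Theorem 3.4.** *Let $N$ be a network of any level with $r$ reticulations. The following are equivalent:*

(a) *$N$ has no full quartet profile;*

(b) *the displayed trees of $N$ are congruent with a common circular order;*

(c) *$N$ is equivalent to an outer-labeled planar network with at most $r$ reticulations.*

*Proof.* Lemma 3.1 shows that (a) implies (b). Given (b), apply Proposition 3.3 with $t=n+r-1$. The resulting network has at most $t-n+1=r$ reticulations, which gives (c). Given (c), the displayed trees are congruent with the leaf order of a drawing. Every profile then omits its crossing quartet, which gives (a). ∎

## 4 The Peeling Method

We now determine which systems of profiles occur. In the circular case, quartets and splits carry the same information. The next lemma is a special case of the theory in [1], and we include the short proof.

A *gap* of $\pi$ is a pair $(x,x^+)$ consisting of a leaf and its successor, in a fixed direction. The $n$ gaps are circularly ordered. A congruent split corresponds to the pair of gaps at which it cuts the circle, and it is trivial exactly when these gaps are consecutive.

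**Lemma 4.1.** *Let $\Sigma$ be congruent with $\pi$ and contain the trivial splits. A split lies in $\Sigma$ if and only if every quartet it induces is induced by some member of $\Sigma$.*

*Proof.* Suppose that a nontrivial split has the stated property. By Observation 2.2 it is congruent, say with gaps $(x,x^+)$ and $(z,z^+)$. It induces $x^+z|z^+x$, and no other congruent split does. Hence it lies in $\Sigma$. The converse is immediate. ∎

### 4.1 Gap graphs

For $\Sigma$ as in Lemma 4.1, the *gap graph* has the gaps as vertices and the splits of $\Sigma$ as edges. It is a *cyclic graph*, by which we mean a graph on at least three circularly ordered vertices in which consecutive vertices are adjacent. We write $\Gamma(g)$ for the closed neighborhood of $g$, which includes $g$ itself.

**Definition 4.2 (Peelable graph).** A vertex $g$ of a cyclic graph $G$ with at least four vertices is *removable* if $\Gamma(g)$ is an interval $f_l,\dots,f_1,g,h_1,\dots,h_k$, with $k,l\ge1$, such that
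$$\Gamma(g)\subseteq\Gamma(f_1)\subseteq\dots\subseteq\Gamma(f_l)\quad\text{and}\quad\Gamma(g)\subseteq\Gamma(h_1)\subseteq\dots\subseteq\Gamma(h_k).\tag{7}$$
In that case $G-g$ is cyclic. We call $G$ *peelable* if it can be reduced to a triangle by repeatedly deleting a removable vertex.

Removable vertices are an ordered, two-sided relative of Farber's simple vertices [6]. Their neighborhoods are cliques, so peelable graphs are chordal.

For consecutive vertices $u,v$, *copying from $u$ to $v$* means making $v$ adjacent to every other vertex of $\Gamma(u)$.

**Lemma 4.3.** *Let $\Sigma(N)$ be congruent with $\pi$. Forks, joins and bridges change its gap graph as follows.*

(a) *A fork inserts a vertex adjacent only to the two vertices next to it.*

(b) *For consecutive gaps $f,g,h$, joining the two leaves of $g$ copies from $g$ to $f$ and to $h$, and then deletes $g$.*

(c) *Every copying operation is realized by one bridge.*

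*Proof.* Part (a) is immediate. For (b), the new displayed trees are the old ones with either of the two joined leaves deleted and the other renamed. Deleting a leaf identifies its two gaps. So the new graph is the union of the graphs obtained by identifying $g$ with $f$ and with $h$.

To copy from $g$ to $f$, fork the leaf between $g$ and $h$, creating a gap $g'$. Then join the two leaves of $g$. This is a bridge. By (a) and (b), $g'$ takes over the role of $g$, and $f$ acquires the neighbors of $g$. ∎

**Lemma 4.4.** *Each of the following operations turns a peelable graph $G$ into a peelable graph:*

(i) *duplicating a vertex, that is, replacing it by two consecutive vertices that both have all its neighbors;*

(ii) *copying from $u$ to $v$;*

(iii) *deleting $u$, where $G$ has at least four vertices and $\Gamma(u)\subseteq\Gamma(v)$ for a vertex $v$ consecutive to $u$.*

*Proof.* We prove the parts in turn, each by induction on the number of vertices. Complete graphs are peelable and remain complete, so assume that $G$ is not complete. Choose a removable vertex $g$ such that $G-g$ is peelable. By (7), $\Gamma(g)$ is not the whole vertex set.

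(i) Duplication preserves inclusions between neighborhoods and gives the two copies equal neighborhoods. Hence $g$ remains removable. Deleting it gives $G$ if $g$ was the duplicated vertex, and a duplication in $G-g$ otherwise.

(ii) We may assume $\Gamma(u)\not\subseteq\Gamma(v)$, since otherwise nothing changes. Then $g\ne u$. If $g=v$, the result is $G-g$ with $u$ duplicated, and (i) applies.

Otherwise, copying commutes with deleting $g$, so by induction it suffices to show that $g$ remains removable. For $w\ne v$, the operation adds $v$ to $\Gamma(w)$ if $u\in\Gamma(w)$, and does nothing else to $\Gamma(w)$. It therefore preserves every inclusion $\Gamma(w)\subseteq\Gamma(w')$ with $w\ne v$.

Suppose that $\Gamma(v)\subseteq\Gamma(w')$ is a step in one of the chains (7). The predecessor of $v$ in that chain is not $u$, since $\Gamma(u)\not\subseteq\Gamma(v)$. Thus $w'=u$, and the inclusion becomes an equality.

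Finally, $\Gamma(g)$ changes only if it contains $u$ but not $v$. Then $u$ is the end of a chain, and $v$ extends that chain.

(iii) The graph $G-u$ is cyclic, which settles the case of four vertices. If $g=u$ there is nothing to prove. If $g=v$, then $\Gamma(u)=\Gamma(g)$, so $G-u$ is $G-g$ up to renaming.

Otherwise $G-g-u$ is peelable by induction, and it suffices to show that $g$ is removable in $G-u$. The remaining inclusions in (7) persist. Neither side of $g$ becomes empty: if, say, $u=h_1$, then $g\in\Gamma(u)\subseteq\Gamma(v)$, so $v=h_2$. ∎

**Theorem 4.5.** *Let $\Sigma$ be a set of splits that is congruent with $\pi$ and contains the trivial splits. The following are equivalent:*

(a) *$\Sigma=\Sigma(N)$ for some network $N$;*

(b) *the gap graph of $\Sigma$ is peelable;*

(c) *$\Sigma=\Sigma(P)$ for an outer-labeled planar orchard network $P$ with $|\Sigma|-2n+3\le\binom{n-2}2$ reticulations.*

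*Proof.* Assume (a). By Proposition 3.3 we may take $N$ to be a fork-join network for $\pi$. The gap graph of a three-leaf tree is a triangle. A fork inserts a removable vertex, and a join preserves peelability by Lemma 4.3(b) and Lemma 4.4(ii) and (iii). This gives (b).

Assume (b). Let $g$ be removable in the gap graph $G$, with $G-g$ peelable. By induction, $G-g$ is realized by forks and bridges. A fork inserts $g$ with neighbors $f_1,h_1$. Now copy from $h_1$ to $h_2$, from $h_2$ to $h_3$, and so on up to $h_k$. Do the same along $f_1,\dots,f_l$. By (7), each operation adds exactly one edge, which joins its target to $g$. The result is $G$.

Each copying operation is one bridge. The triangle has three edges and each of the $n-3$ other forks adds two, so there are $|\Sigma|-2n+3$ bridges. Since $|\Sigma|\le\binom n2$, this gives (c). Clearly (c) implies (a). ∎

As an example, take the six-leaf trees with cherries $x_1x_2,x_3x_4,x_5x_6$ and with cherries $x_2x_3,x_4x_5,x_6x_1$. They have a common circular order. Their gap graph is $K_6$ minus a perfect matching, which is not chordal. Hence every network displaying both trees displays a quartet that belongs to neither.

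In fact, few of the $2^{n(n-3)/2}$ sets of nontrivial splits congruent with a given order come from networks.

**Corollary 4.6.** *Networks on $X$ without full profiles, of all levels together, produce only $2^{\Theta(n\log n)}$ different systems $\mathcal Q(N)$.*

*Proof.* A peelable graph is determined by its order and by the triples $(g,k,l)$ used in peeling it. This leaves at most $(n!)^4$ possibilities. The $(2n-5)!!$ binary trees give the lower bound. ∎

### 4.2 The algorithm

> **Algorithm 1: the Peeling method**
>
> **Input:** a profile with one or two quartets for every four leaves of $X$.
>
> **Output:** a network with exactly these profiles, or INCONSISTENT.
>
> 1. For $i=3,\dots,n$, compute the set $\Sigma_i$ of splits of the first $i$ leaves that induce only input quartets. Return INCONSISTENT if $|\Sigma_i|>\binom i2$.
> 2. Return INCONSISTENT if some input quartet is not induced by $\Sigma_n$.
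> 3. Find a circular order congruent with $\Sigma_n$. Return INCONSISTENT if there is none.
> 4. Delete removable vertices from the gap graph, in any order, as long as possible. Return INCONSISTENT unless a triangle remains.
> 5. Reverse the deletions by forks and bridges, as in Theorem 4.5, and return the network.

**Theorem 4.7.** *The Peeling method runs in $O(n^6)$ time. If some network of any level has the input profiles, it returns an outer-labeled planar orchard network with these profiles. Otherwise it returns* INCONSISTENT.

*Proof.* A returned network has split set $\Sigma_n$, so by steps 1 and 2 its profiles are the input.

Conversely, suppose that the input is $\mathcal Q(N)$. By Lemma 3.1, no input quartet is crossing for a suitable order. Each $\Sigma_i$ is congruent with the restriction of that order, so $|\Sigma_i|\le\binom i2$. By Lemma 4.1, $\Sigma_n=\Sigma(N)$, and steps 2 and 3 succeed. Whichever order is found, the gap graph is peelable by Theorem 4.5. By Lemma 4.4(iii) it remains peelable after the deletion of any removable vertex. Hence step 4 succeeds.

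Each split in $\Sigma_i$ either separates the new leaf from all others or extends a split in $\Sigma_{i-1}$. There are $O(n^2)$ candidates, each with $O(n^3)$ new quartets. So step 1 takes $O(n^6)$ time in total, as does step 2. Step 3 is a consecutive ones problem for the sides avoiding a fixed leaf, and takes $O(n^3)$ time [3]. Each deletion in step 4 takes $O(n^2)$ time, since only neighborhoods of consecutive vertices need to be compared. Step 5 performs $O(n^2)$ forks and bridges. ∎

## 5 The number of quartet profiles needed

Corollary 4.6 might suggest that linearly many profiles determine all others, as they do at level 1. This is not the case.

**Theorem 5.1.** *Let $n\ge5$.*

(a) *If $N$ has no full profile, there are $n(n-3)/2$ sets of four leaves such that every network $M$ with the same profiles on these sets satisfies $\mathcal Q(M)=\mathcal Q(N)$.*

(b) *For some outer-labeled planar orchard network $N$, no smaller family suffices, even if $M$ is required to be outer-labeled planar and orchard.*

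*Proof.* (a) Let $\Sigma(N)$ be congruent with $\pi$. For each of the $n(n-3)/2$ pairs of nonconsecutive gaps $(x,x^+)$ and $(z,z^+)$, take the *boundary set* $\{x,x^+,z,z^+\}$. Suppose that $M$ agrees with $N$ on these sets.

We use the telescoping argument for circular metrics from [4]. Let $\delta$ be the path metric of a displayed tree of $M$, with unit edge lengths. For leaves $a,b,c,d$ in circular order, put
$$\kappa(a,b,c,d)=\delta(a,c)+\delta(b,d)-\delta(a,d)-\delta(b,c).$$
By the four-point condition, this number is negative exactly when the tree has the crossing quartet $ac|bd$. Thus it is nonnegative on boundary sets.

Now $\kappa(a,b,c,d)$ is the sum of $\kappa(x,x^+,z,z^+)$ over all gaps $(x,x^+)$ between $a$ and $b$ and all gaps $(z,z^+)$ between $c$ and $d$. So it is always nonnegative, and $\Sigma(M)$ is congruent with $\pi$. As in Lemma 4.1, the presence of each nontrivial congruent split can be read from the profile on its boundary set. Hence $\Sigma(M)=\Sigma(N)$.

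(b) Let $N$ realize the complete gap graph $K_n$. For nonconsecutive gaps $g,h$, the graph $K_n-gh$ is also peelable, since $g$ is removable and its deletion leaves a complete graph. By Theorem 4.5 it is realized by an outer-labeled planar orchard network $M_{gh}$.

For $a,b,c,d$ in circular order, the quartet $bc|ad$ is induced by every congruent split with one gap between $a,b$ and the other between $c,d$. It is therefore lost in $M_{gh}$ only if $\{g,h\}$ is the sole such pair. Thus $\mathcal Q(M_{gh})$ differs from $\mathcal Q(N)$ exactly on the boundary set of $\{g,h\}$. Every boundary set is therefore needed, and for $n\ge5$ these sets are distinct. ∎

## 6 Discussion

Outer-labeled planarity is usually imposed on a network that cannot be observed. Theorem 3.4 shows that, for questions about the topologies and probabilities of displayed trees, it can be replaced by a condition on four taxa at a time. Whenever displayed quartets are identifiable from data, one can therefore decide whether a planar network explains them. Theorem 4.7 then produces such a network.

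These results have two limits. First, equivalence ignores edge lengths, so equivalent networks may give different distributions of sequences. We make no claim about the sequence length needed to estimate the profiles. Second, the Peeling method returns one of many networks with the given profiles, and it need not minimize the number of reticulations. Computing that minimum from the gap graph is a natural next problem. By Theorem 3.4, the minimum is always attained by an outer-labeled planar network.
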